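\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\tD}{\mathsf{D}}
\newcommand{\tZ}{\mathsf{Z}}

\title{A Sharp Quadratic Lower Bound for Semismooth Newton with Step Halving in the Augmented Lagrangian Method for Image Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subproblems of the augmented Lagrangian method for total variation denoising can be solved by a semismooth Newton method with Armijo line search. For a large penalty $\sigma$, the classical analysis gives $O(\sigma^2)$ Newton steps for a fixed relative accuracy, which is worse than the bound $O(\sigma)$ for the gradient method. We prove that the quadratic bound is attained when the line search halves the step. This holds for every Armijo constant in $(0,1/2)$ and for both the isotropic and the anisotropic total variation. The examples are images with $O(\sigma)$ pixels and a suitably chosen starting point. The primal-dual semismooth Newton method solves them in $\log_2\log_2\sigma+O(1)$ steps, exactly in the anisotropic case and up to a preassigned tolerance in the isotropic case. In the anisotropic case, the quadratic cost also occurs at a warm start generated by the augmented Lagrangian method itself, when the penalty jumps from a small value to $\sigma$.
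\end{abstract}

\section{Introduction}

The augmented Lagrangian method (ALM) is a proximal point algorithm for the dual problem \cite{Roc}. Under metric subregularity, its local contraction factor is $O(1/\sigma)$, where $\sigma$ is the penalty parameter. Large penalties are therefore attractive, provided that the subproblems remain cheap. These are commonly solved by a semismooth Newton method with line search, following \cite{ZST,LST}.

For total variation (TV) image restoration, Sun \cite{Sun} proved local rates of this kind and studied two types of inner solver. The first, SSNPT, is a primal semismooth Newton method based on the soft thresholding operator and Armijo backtracking. The second, which we call SSNPD, is a primal-dual method in the tradition of \cite{CGM,HS}. The reduced Newton matrices of both are bounded below uniformly in $\sigma$. No bound on the number of Newton steps is given in \cite{Sun}, and the reported running times differ by a factor of almost $40$ on one test. We ask how good a global guarantee for SSNPT can be.

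The condition number of the subproblem is of order $\sigma$. The standard bound for Newton's method with line search is quadratic in the condition number, see \cite[Section 9.5]{BV} and \cite{KSJ,SS}. It gives $O(\sigma^2)$ steps, against $O(\sigma)$ for the gradient method, and one might take it for an artifact of the proof. The known lower bounds do not decide this. Oracle bounds for second-order methods \cite{AS} grow only like the square root of the condition number. The slow examples in \cite{CGT} are nonconvex. The failures of Newton's method with line search in \cite{Mas,JT} and the poor single step in \cite{KSJ} concern specially constructed functions. We know of no earlier example attaining the quadratic bound in an ALM subproblem.

We work with the denoising model of \cite{ROF}, exact solutions of the Newton systems, the backtracking factor $1/2$, and any Armijo constant in $(0,1/2)$. We obtain three results. First, for both total variations and all large $\sigma$ and $N$, there are a $4\times N$ image and a starting point from which SSNPT needs $\Omega(\sigma\min\{N,\sigma\})$ steps to halve the optimality gap. The worst case over all image sizes is thus $\Theta(\sigma^2)$. On a fixed grid with bounded initial gap, $\sigma^{1+o(1)}$ steps suffice. Second, in the anisotropic case the same lower bound holds, for relative accuracy $10^{-5}$, in the warm-started second iteration of ALM with zero initial multiplier and penalties $\sigma_0\le1/100$ and $\sigma_1=\sigma$. Third, SSNPD solves the first family of examples in $3+\lceil\log_2\log_2\sigma\rceil$ steps, exactly in the anisotropic case and up to a preassigned tolerance in the isotropic case.

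The construction combines two known phenomena. One is the zigzag of the gradient method with line search across the kink of $a|x_1|+\sum_{i\ge2}x_i$, analyzed by Asl and Overton \cite{AO}. The other is the cycling of undamped semismooth Newton methods, see for instance \cite{BG}. The new point is to couple them so that a zigzag of order $\sigma$ steps is restarted order $\sigma$ times, although the objective decreases at every step.

Section \ref{sec:alm} states the methods and recalls the upper bound. Section \ref{sec:model} analyzes a separable model problem. In section \ref{sec:lower}, we realize it by images and prove the lower bounds. Section \ref{sec:pd} treats SSNPD, and section \ref{sec:end} discusses the scope of the results.

\section{Image Denoising and Semismooth Newton Methods for ALM}\label{sec:alm}

Let $\nabla$ be the forward difference gradient on an $M\times N$ grid, with one component for each grid edge. We group the edges into \emph{cells}. In the anisotropic case, every edge is a cell. In the isotropic case, the cell of the pixel $(i,j)$ consists of its edges to $(i+1,j)$ and $(i,j+1)$, as far as they exist. In particular, the cells of the last row are single edges in both cases. The denoising problem is
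\[
\min_u\ \frac12\|u-f\|^2+\alpha\sum_c|\nabla_cu|,
\]
where $|\cdot|$ and $\|\cdot\|$ are Euclidean norms. Dividing the images and the multiplier by $\alpha$ does not change $\sigma$ or the step sizes below, so we take $\alpha=1$.

ALM introduces the constraint $p=\nabla u$ with a multiplier $\lambda$ and a penalty $\sigma$. After eliminating $p$ by soft thresholding and dropping a constant, its subproblem is to minimize
\begin{equation}\label{eq:Phi}
\Phi(u)=\frac12\|u-f\|^2+\frac1\sigma\sum_c\psi(q_c),\qquad q=\lambda+\sigma\nabla u,
\end{equation}
where $\psi(q_c)=|q_c|^2/2$ for $|q_c|\le1$ and $\psi(q_c)=|q_c|-1/2$ otherwise. Let $\mP(q)_c=q_c/\max(1,|q_c|)$. The next multiplier is $\mP(q)$, evaluated at the minimizer. The gradient of $\Phi$ and its Newton derivative are
\[
g=u-f+\nabla^*\mP(q),\qquad V=I+\sigma\sum_c\nabla_c^*W(q_c)\nabla_c,
\]
where $W(q_c)=I$ for $|q_c|<1$ and $W(q_c)=|q_c|^{-1}(I-q_cq_c^T/|q_c|^2)$ otherwise. With $L=1+8\sigma$, the function $\Phi$ is $1$-strongly convex, $g$ is $L$-Lipschitz, and $I\preceq V\preceq LI$.

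Fix $\mu\in(0,1/2)$. At a point $u$, define
\[
d=-V^{-1}g,\qquad \delta^2=-\langle g,d\rangle=\langle Vd,d\rangle,\qquad
\mR(s)=\Phi(u+sd)-\Phi(u)+\mu s\delta^2 .
\]
One step of \emph{SSNPT} replaces $u$ by $u+sd$, where $s$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\mR(s)\le0$. This is Algorithm 3 of \cite{Sun} with $\theta=1/2$ and exact linear solves. We write
\[
\Delta(u)=\Phi(u)-\min\Phi,\qquad T_\varepsilon=\min\{l:\Delta(u^l)\le\varepsilon\Delta(u^0)\}.
\]

One step of \emph{SSNPD} starts from $(u,h)$ with $|h_c|\le1$ for all $c$. With $q^+=\lambda+\sigma\nabla u^+$, it solves
\begin{equation}\label{eq:pd}
u^++\nabla^*\hat h=f,\qquad
\hat h_c=\begin{cases}q_c^+,&|q_c|<1,\\[2pt]
h_c+\dfrac1{|q_c|}\Big(q_c^+-\dfrac{\langle q_c,q_c^+\rangle}{|q_c|}h_c\Big),&|q_c|\ge1,\end{cases}
\end{equation}
and sets $h^+=\mP(\hat h)$. Algorithms 1 and 2 of \cite{Sun} are two implementations of this step. After elimination of $\hat h$, the symmetric part of the matrix is at least $I$ \cite[Section 3]{Sun}.

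The following upper bound is classical.

\begin{proposition}\label{prop:upper}
Every step of SSNPT has $s\ge(1-\mu)/L$ and $\delta^2\ge2\Delta(u)/L$. Consequently, for every grid, all data and $\varepsilon\in(0,1)$,
\[
T_\varepsilon\le\Big\lceil\frac{L^2\log(1/\varepsilon)}{2\mu(1-\mu)}\Big\rceil .
\]
\end{proposition}
\begin{proof}
Since $\|d\|^2\le\delta^2$, we have $\mR(s)\le-(1-\mu)s\delta^2+Ls^2\delta^2/2$. This gives the bound on $s$. Moreover $\delta^2\ge\|g\|^2/L\ge2\Delta(u)/L$, and the step decreases $\Phi$ by at least $\mu s\delta^2$.
\end{proof}

For the gradient method with the same line search, $\delta^2=\|g\|^2$, and the same proof gives $L$ in place of $L^2$.

\section{A Separable Model Problem}\label{sec:model}

Proposition \ref{prop:upper} loses a factor $\sigma$ in the step size and another one in $\delta^2$. We realize the first loss by a \emph{clock}, which forces short steps. We realize the second by many \emph{locks}, each with a gap of order one and $\delta^2=O(1/\sigma)$. Short steps open a lock after $O(\sigma)$ iterations. However, the opening of a few locks triggers a full step and a half step, which put the clock and all closed locks back where they started.

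A \emph{block} is a set of pixels, and a cell is \emph{internal} if all its pixels lie in one block. The function of a block is \eqref{eq:Phi} with $\lambda=0$, restricted to its pixels and internal cells. The model function $\Psi$ is a sum of such functions over disjoint blocks. The Newton direction of $\Psi$ is computed block by block, and $\mR$ and $\Delta$ are sums over the blocks. Thus the blocks interact only through the common step size. From now on, $t$ is the power of $2$ with
\[
4/\sigma\le t<8/\sigma .
\]

\subsection{The Clock}

A \emph{pair} is a block of two adjacent pixels whose edge is a cell. Its data are $(-\phi,\phi)$ with $0<\phi\le1/4$, and its state is $(-y,y)$. For $2\sigma|y|>1$, its function is $(y-\phi)^2+2|y|-1/(2\sigma)$, and the full Newton step leads to $\phi-\sgn y$. Put $\rho=|\phi-\sgn y-y|$. If the trial point also satisfies $2\sigma|y|>1$, then
\begin{equation}\label{eq:pair}
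\mR(s)=-\big(2(1-\mu)s-s^2\big)\rho^2+4(s\rho-|y|)_+ .
\end{equation}
The clock consists of one \emph{slow} pair with $\phi=1/4$ and $P$ \emph{fast} pairs with $\phi=t/2$. Here $P=2$ if $\mu\le0.3$, and $P=1$ otherwise. In the \emph{initial state}, every pair has $y=\phi$.

\begin{lemma}\label{lem:clock}
There are $\kappa\in(0,0.1]$ and $\tau\in(0,0.01]$, depending only on $\mu$, with the following property. Let $t\le\tau$, and apply $i\ge0$ Newton steps of size $t$ to the initial state, where $it\le\tau$.
\begin{itemize}
\item[(i)] At the resulting state, the clock has $\mR(t)\le-\kappa t$, $\mR(2t)\ge\kappa t$ and $\mR(1)\le15$.
\item[(ii)] After a further step of size $1$, it has $\mR(1)\ge1/2$ and $\mR(1/2)\le-1/2$. A step of size $1/2$ then restores the initial state.
\end{itemize}
In all these states, every pair has $2\sigma|y|>1$.
\end{lemma}
\begin{proof}
The slow pair has $y_i=(1-t)^i-3/4$ and $\rho=(1-t)^i\in[1-\tau,1]$. For a fast pair, induction gives $y_i=(-1)^it/2+\epsilon_i$ with
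\[
\epsilon_0=0,\qquad\epsilon_{i+1}=(1-t)\epsilon_i+\tfrac12\big(1-(-1)^i\big)t^2 .
\]
Hence $0\le\epsilon_i\le\tau t$ and $|\rho-1|\le t$. All states and trial points used below have $|y|\ge t/4\ge1/\sigma$, so \eqref{eq:pair} applies. With absolute constants in the error terms, it gives
\begin{gather*}
\mR_{\rm slow}(s)=s\big(2\mu-2+O(\tau)\big)\quad\text{for }s=t,2t,\\
\mR_{\rm fast}(t)=t\big(2\mu+O(\tau)\big),\qquad \mR_{\rm fast}(2t)=t\big(2+4\mu+O(\tau)\big).
\end{gather*}
Up to $O(\tau)$, the values $(\mR(t)/t,\mR(2t)/t)$ of the clock are therefore $(6\mu-2,12\mu)$ if $P=2$, and $(4\mu-2,8\mu-2)$ if $P=1$. Take $\kappa=\min\{0.1,6\mu,1-2\mu\}$ and $\tau$ sufficiently small. Since each pair has $\mR(1)\le4\rho\le5$, we obtain (i).

After the full step, a pair is at $\phi\mp1$, and its next full step would lead to $\phi\pm1$. Thus $\rho=2$, and the half step leads to $\phi$. By \eqref{eq:pair},
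\[
\mR(1)=8\mu+4(1-|y|),\qquad \mR(1/2)=4\mu-3+4(1-|y|)_+ .
\]
Here $|y|=3/4$ for the slow pair and $|y|=1\mp t/2$ for a fast pair. Summing gives $\mR(1)\ge1-4t$ and $\mR(1/2)\le-1+2t$.
\end{proof}

\subsection{The Lock}

The lock is the following block in a grid with four rows. Small dots denote pixels outside the block.
\[
\begin{array}{cccccccc}
\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\cdot&\cdot\\
\bullet&\cdot&\cdot&\cdot&\cdot&\bullet&\cdot&\cdot\\
\bullet&\cdot&\cdot&\cdot&\cdot&p_7&\bullet&\cdot\\
p_0&p_1&p_2&p_3&p_4&p_5&p_6&\cdot\\[3pt]
\multicolumn{8}{c}{\text{anisotropic}}
\end{array}
\qquad
\begin{array}{cccccccc}
\cdot&\cdot&\bullet&\bullet&\bullet&\bullet&\star&\cdot\\
\cdot&\bullet&\bullet&\star&\star&\bullet&\star&\cdot\\
\bullet&\bullet&\cdot&\cdot&\cdot&p_7&\bullet&\star\\
p_0&p_1&p_2&p_3&p_4&p_5&p_6&\cdot\\[3pt]
\multicolumn{8}{c}{\text{isotropic}}
\end{array}
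\]
Write $v=\sigma u$. Three edges of the last row are called \emph{switches}. Their differences are
\[
e_1=v(p_2)-v(p_1),\qquad e_2=v(p_4)-v(p_5),\qquad e_3=v(p_5)-v(p_6).
\]
All other internal cells and their edges are called \emph{passive}. The passive edges form two trees. The \emph{bolt} is the path $p_2p_3p_4$. The \emph{frame} consists of three paths from $p_7$: one of length $11$ through $p_0$ to $p_1$, one of length $1$ to $p_5$, and one of length $2$ to $p_6$. In the isotropic case, the frame also has the five leaves marked $\star$. It thus has $n_F=15$ or $n_F=20$ pixels.

The data of the lock are $f=F+r/\sigma$ with $\|r\|_\infty\le2$. The vector $F$ vanishes outside $p_0,\dots,p_6$, where its values are
\begin{equation}\label{eq:F}
(-0.1,\ -0.9,\ 0.855+\eta,\ 0.73-\eta,\ 0.53,\ -0.615,\ -0.5),\qquad|\eta|\le0.005 .
\end{equation}
The parameter $\eta$ will set the opening time, and $r$ is needed only in Theorem \ref{thm:alm}. The sum of $F$ is $2+E$ on the bolt and $-2-E$ on the frame, where $E=0.115$. Put
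\[
\gamma=\frac{E^2}2\Big(\frac13+\frac1{n_F}\Big)\in(0.0025,0.0027).
\]

Suppose that $|\nabla_cv|<1$ on all passive cells and that all $|e_i|\ne1$. The \emph{type} of $u$ is then the triple whose $i$th entry is $+$, $0$ or $-$ according as $e_i>1$, $|e_i|<1$ or $e_i<-1$. We need five types,
\[
\tA=(+,0,+),\quad\tB=(0,+,-),\quad\tC=(+,+,+),\quad\tD=(+,+,-),\quad\tZ=(+,+,0).
\]
Since the switches are scalar cells, the function of the lock agrees with a quadratic on each type. The full Newton step leads to the minimizer of this quadratic. We denote these minimizers by $u_\tA,\dots,u_\tZ$ and put
\[
a_i=u_\tA+\tfrac12(1-t)^i(u_\tB-u_\tA),\qquad b_i=u_\tC+\tfrac12(1-t)^i(u_\tD-u_\tC).
\]

\begin{lemma}\label{lem:lock}
There are absolute constants $C_0$ and $\bar\sigma$ with the following property. Let $\sigma\ge\bar\sigma$ and $\|r\|_\infty\le2$, and let $k\ge1$ be an integer with $kt\le0.01$. Then $\eta$ can be chosen so that the following hold.
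\begin{itemize}
\item[(i)] The point $a_i$ has type $\tA$ for $0\le i<k$, the point $a_k$ has type $\tC$, and $u_\tA$ has type $\tB$.
\item[(ii)] The point $b_i$ has type $\tC$ for $0\le it\le0.01$, and $u_\tC$ has type $\tD$. The point $u_\tZ$ has type $\tZ$ and is the minimizer.
\item[(iii)] At all these points except $a_k$, we have $|\mR(s)|\le C_0s/\sigma$ for $0\le s\le1$. At $a_k$, we have $\mR(1)\le-(1-2\mu)\gamma+C_0/\sigma$.
\item[(iv)] At the points in (i), we have $|\Delta-\gamma|\le C_0/\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
All error terms below are uniform in $r$, $\eta$ and $k$. The minimizer associated with a type solves
\begin{equation}\label{eq:kirch}
u+\nabla^*\Lambda=f .
\end{equation}
Here $\Lambda=\nabla v$ on passive edges, and on the $i$th switch $\Lambda_i$ equals $1$, $e_i$ or $-1$ according to the type. We regard $\Lambda$ as a current, so that $\nabla^*\Lambda$ is the net outflow at each pixel. Let $\mathcal L$ be the Laplacian of the graph formed by the passive edges and the switches with entry $0$. The matrix of \eqref{eq:kirch} is $I+\sigma\mathcal L$. Its inverse is the averaging over connected components, up to $O(1/\sigma)$.

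\emph{Types $\tA$ and $\tB$.} The graph is connected and $F$ has sum zero. Hence $u=O(1/\sigma)$ and $\nabla^*\Lambda=F+O(1/\sigma)$. In the next formulas we omit the errors $O(1/\sigma)$. Summing over the bolt shows that the switch currents have the form
\[
\Lambda_1=1+x,\qquad\Lambda_2=1+E-x,\qquad\Lambda_3=z .
\]
These determine the currents on the two trees. The edges to the leaves $\star$ carry no current, and the current on each edge of the other paths is as follows:
\begin{equation}\label{eq:cur}
\begin{array}{cccccc}
p_2\to p_3&p_4\to p_3&p_1\to p_0&p_0\to p_7&p_5\to p_7&p_6\to p_7\\ \hline
\eta-0.145-x&x-0.585&0.1+x&x&0.5-x-z&z-0.5
\end{array}
\end{equation}
The paths from $p_0$ and $p_6$ to $p_7$ have $10$ and $2$ edges. Adding the differences along the paths gives
\begin{equation}\label{eq:loops}
e_1-e_2=0.84+\eta-14x-z,\qquad e_3=1.5-x-3z .
\end{equation}
We also have $e_2=\Lambda_2$ at $u_\tA$ and $e_1=\Lambda_1$ at $u_\tB$. Therefore
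\begin{equation}\label{eq:table}
\begin{array}{c|cc|ccc}
&x&z&e_1&e_2&e_3\\ \hline
u_\tA&0&1&0.955+\eta&1.115&-1.5\\
u_\tB&E&-1&1.115&0.885-\eta&4.385\\
a_0&E/2&0&1.035+\eta/2&1-\eta/2&1.4425
\end{array}
\end{equation}
For $x\in[0,E]$ and $z\in[0,1]$, all currents in \eqref{eq:cur} have modulus at most $0.7$. A cell has at most two edges, and $0.7\sqrt2<1$. So the passive cells satisfy $|\nabla_cv|<1$ on the segment from $a_0$ to $u_\tA$. In particular, $u_\tA$ has type $\tB$.

For real $i\in[0,k]$ we have $(1-t)^i\ge0.99$. By \eqref{eq:table}, $e_1>1.03$ and $e_3>1.4$ at $a_i$. The value
\[
e_2(a_i)=1.115-(1-t)^i(0.115+\eta/2)+O(1/\sigma)
\]
is positive, and it increases strictly with $i$ because $e_2(a_0)<e_2(u_\tA)$. For $i=k-\frac12$, it is larger than $1$ at $\eta=-0.005$ and smaller than $1$ at $\eta=0.005$. By continuity, we can choose $\eta$ so that $e_2(a_{k-1/2})=1$ exactly. This proves (i).

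\emph{Types $\tC$, $\tD$ and $\tZ$.} Now $\Lambda_1=\Lambda_2=1$, and the components are the bolt and the frame. Up to $O(1/\sigma)$, all three minimizers equal $E/3$ on the bolt and $-E/n_F$ on the frame. Hence $e_1,e_2>1$ for large $\sigma$.

The passive currents are those of \eqref{eq:cur} with $x=0$, plus a correction independent of $z$. The correction distributes the amount $E$ from $p_4$ uniformly over the bolt, and collects the amount $E$ uniformly from the frame at $p_5$. It is at most $E$ on every edge. For $z\in[0,1]$, the currents are thus bounded by $0.585+E=0.7$, and
\[
e_3=1.5-3z-\beta\qquad\text{with a fixed }|\beta|\le3E=0.345 .
\]
At $u_\tC$ we have $z=1$ and $e_3\le-1.155$. At $b_i$ we have $z=1-(1-t)^i\in[0,0.01]$ by linearity, so $e_3\ge1.125$. At $u_\tZ$ we have $e_3=z=(1.5-\beta)/4\in(0.28,0.47)$. So $u_\tZ$ has type $\tZ$, and the gradient vanishes there. This proves (ii).

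\emph{The line search and the gap.} The points $a_i,u_\tA,u_\tB$ lie within $O(1/\sigma)$ of $0$, and the points $b_i,u_\tD,u_\tZ$ lie within $O(1/\sigma)$ of $u_\tC$. Hence $\|d\|=O(1/\sigma)$ at all the listed points except $a_k$. By convexity and the Lipschitz continuity of $g$,
\[
-Ls\|d\|^2\le-s\delta^2\le\mR(s)\le\tfrac12Ls^2\|d\|^2 ,
\]
which gives the first part of (iii). At $a_k$, we have $d=u_\tC-a_k$, and
\[
\delta^2=\|d\|^2+\sigma\sum_{c\ \rm passive}|\nabla_cd|^2=2\gamma+O(1/\sigma).
\]
The full step decreases the quadratic of type $\tC$ by $\delta^2/2$. At $u_\tC$, this quadratic differs from the true function only in the term of $e_3$, hence by $O(1/\sigma)$. The true decrease is therefore $\gamma+O(1/\sigma)$, which completes (iii). The function of the lock is Lipschitz on bounded sets, uniformly in $\sigma$. Comparing with its values at $a_k$ and $u_\tC$ gives (iv).
\end{proof}

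We call $k$ the \emph{opening time} of the lock. A lock is \emph{closed} at the points in (i), and \emph{open} at the points in (ii).

\subsection{The Step Sizes Chosen by the Line Search}

Put
\[
S=\Big\lceil\frac{8000}{1-2\mu}\Big\rceil,\qquad k_0=\Big\lfloor\frac\tau{2t}\Big\rfloor,\qquad
c_1=\min\Big\{\frac\tau{32},\frac\kappa{4SC_0}\Big\}.
\]
Let $\sigma\ge\bar\sigma$ and $1\le m\le c_1\sigma$. Then $t\le\tau$ and $k_0\ge\tau\sigma/32\ge m$. The function $\Psi$ consists of the clock, $m$ batches of $S$ locks each, and any number of single pixels. The locks of batch $j$ have opening time $k_j=k_0+j$, so that $k_jt\le\tau$. At the \emph{standard start}, the clock is in its initial state, each lock is at its point $a_0$, and each single pixel is at its minimizer.

\begin{proposition}\label{prop:model}
From the standard start, SSNPT applied to $\Psi$ runs through $m$ rounds. Round $j$ consists of $k_j$ steps of size $t$, one step of size $1$, and one step of size $1/2$. Every Armijo test is decided by a strict inequality, and no iterate has a cell with $|q_c|=1$. Moreover,
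\begin{equation}\label{eq:gap}
\Delta(u^0)\le mS\gamma+2,\qquad\Delta(u^l)\ge\tfrac23mS\gamma-1>\tfrac12\Delta(u^0)\quad\text{for }l\le m\tau\sigma/96 .
\end{equation}
\end{proposition}
\begin{proof}
The single pixels never move. We show by induction that round $j$ begins with the clock in its initial state, the batches $1,\dots,j-1$ at $b_0$, and the other batches at $a_0$. Note that $mSC_0/\sigma\le\kappa/4$.

Suppose that $i<k_j$ steps of size $t$ have been taken in round $j$. Each lock is at $a_i$ with type $\tA$, or at $b_i$ with type $\tC$. By Lemma \ref{lem:lock}, the locks contribute at most $\kappa s/4$ in modulus to $\mR(s)$. Lemma \ref{lem:clock} gives $\mR(t)<0<\mR(2t)$. Since $\mR$ is convex and $\mR(0)=0$, it is positive for all $s\ge2t$. The step size is therefore $t$, and the locks move to $a_{i+1}$ or $b_{i+1}$.

After $k_j$ such steps, batch $j$ has type $\tC$, while all later batches still have type $\tA$. Hence
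\[
\mR(1)\le15-S(1-2\mu)\gamma+\kappa/4\le15-20+\kappa/4<0 .
\]
The full step is accepted. It takes the batches $1,\dots,j$ to $u_\tC$, which has type $\tD$, and the others to $u_\tA$, which has type $\tB$. The locks again contribute at most $\kappa/4$, so Lemma \ref{lem:clock}(ii) gives $\mR(1/2)<0<\mR(1)$. The half step restores the clock and takes the locks to $b_0$ and $a_0$, respectively. This completes the induction.

The initial gap of the clock is at most $1/2+2t\le1$. Together with Lemma \ref{lem:lock}(iv), this bounds $\Delta(u^0)$. Until the full step of round $\lceil m/3\rceil$, at least $2m/3$ batches are closed. This period contains at least $mk_0/3\ge m\tau\sigma/96$ steps, and Lemma \ref{lem:lock}(iv) gives the lower bound on $\Delta(u^l)$. The strict inequality in \eqref{eq:gap} follows from $mS\gamma\ge20$.
\end{proof}

\section{Worst-Case Complexity of the Semismooth Newton Method with Line Search}\label{sec:lower}

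\subsection{The Isotropic and the Anisotropic Total Variation}

\begin{theorem}\label{thm:main}
For every $\mu\in(0,1/2)$, there are positive constants $c_0$, $\sigma_*$ and $N_*$ with the following property. For either total variation, every $\sigma\ge\sigma_*$ and every $N\ge N_*$, there are $4\times N$ images $f$ and $u^0$ such that, for $\lambda=0$, we have $\Delta(u^0)\le N$ and SSNPT needs
\[
T_{1/2}\ge c_0\,\sigma\min\{N,\sigma\}
\]
steps. In particular, the supremum of $T_{1/2}$ over all grids, data and starting points is $\Theta(\sigma^2)$ as $\sigma\to\infty$.
\end{theorem}
\begin{proof}
Take $r=0$ and $m=\lfloor\min\{c_1\sigma,(N-9)/(9S)\}\rfloor$. Place the locks and the pairs side by side, with the pairs in the last row, and leave one empty column after each block. This takes at most $9mS+9\le N$ columns. Call the remaining pixels \emph{free}, and regard them as single pixels with data $0$. Let $\tilde f$ and $\tilde u^0$ be the data and the standard start of the resulting function $\Psi$.

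Let $\chi=0$ on the locks and pairs. At a free pixel $(i,j)$, let $\chi$ be $1$ or $2$ according to the parity of $i+j$. Every cell that is not internal contains a free pixel, and therefore has $|\nabla_c\chi|\ge1$. Call these cells \emph{external}. Put $\nu_c=\nabla_c\chi/|\nabla_c\chi|$ on external cells and $\nu_c=0$ on internal cells. For a contrast $J>0$, define
\[
f=J\chi+\tilde f+\nabla^*\nu,\qquad u^0=J\chi+\tilde u^0 .
\]
For $\tilde u$ in a bounded set and $J$ large, all external cells have $|q_c|>1$ at $J\chi+\tilde u$. Expanding the square gives
\begin{equation}\label{eq:embed}
\Phi(J\chi+\tilde u)=\text{const}+\Psi(\tilde u)+\sum_{c\ \rm external}\Big(|J\nabla_c\chi+\nabla_c\tilde u|-J|\nabla_c\chi|-\langle\nu_c,\nabla_c\tilde u\rangle\Big).
\end{equation}

In the anisotropic case, take $J=5$. The sum in \eqref{eq:embed} then vanishes for $\|\tilde u\|_\infty<2$. This set contains the minimizer of $\Psi$ and all iterates and trial points of Proposition \ref{prop:model}. Hence the two runs and their gaps coincide.

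In the isotropic case, the sum tends to zero in $C^2$ on bounded sets as $J\to\infty$. The run in Proposition \ref{prop:model} has finitely many steps, $\Psi$ is $C^2$ near its iterates, and its Armijo tests are strict. By induction over the steps, SSNPT applied to $\Phi$ chooses the same step sizes for large $J$, and $u^l-J\chi$ converges to the $l$th model iterate. At the minimizer of $\Psi$, the gradient of \eqref{eq:embed} tends to zero. By strong convexity, the minimizers and the gaps converge as well.

In both cases, \eqref{eq:gap} gives $\Delta(u^0)\le N$ and $T_{1/2}>m\tau\sigma/96$. The matching upper bound is Proposition \ref{prop:upper}.
\end{proof}

\begin{remark}
In the anisotropic case, $\|f\|_\infty\le14$. In the isotropic case, $J$ depends on $\sigma$ and $N$, and we do not estimate it. The continuity argument also shows that the lower bound persists under sufficiently small changes of $(f,\lambda,u^0)$, and for sufficiently accurate inexact linear solves.
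\end{remark}

\subsection{A Starting Point Generated by ALM}

The starting point in Theorem \ref{thm:main} was chosen freely. We now show that ALM can produce an equally bad one.

\begin{theorem}\label{thm:alm}
For every $\mu\in(0,1/2)$, there are positive constants $c_0$, $\sigma_*$ and $N_*$ with the following property. For every $\sigma_0\in(0,1/100]$, $\sigma\ge\sigma_*$ and $N\ge N_*$, there is a $5\times N$ image $f$ on which the anisotropic ALM behaves as follows. Let $w$ be the exact solution of the first subproblem, with $\lambda^0=0$ and penalty $\sigma_0$, and let $\lambda^1=\mP(\sigma_0\nabla w)$. Then SSNPT, started at $w$ on the second subproblem with penalty $\sigma$, needs
\[
T_{10^{-5}}\ge c_0\,\sigma\min\{N,\sigma\}
\]
steps.
\end{theorem}
\begin{proof}
Any image $w$ solves the first subproblem for $f=w+\nabla^*\mP(\sigma_0\nabla w)$, so it suffices to choose $w$. Use the layout of Theorem \ref{thm:main}, with a fifth row of free pixels underneath.

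On each lock, let $v^\circ$ equal $1.2$, $0.6$, $0.6$, $-0.6$ at $p_2$, $p_3$, $p_5$, $p_6$, and $0$ elsewhere. Then $v^\circ/\sigma$ has type $\tA$. With $\nabla_{\rm int}$ denoting the gradient on internal edges, put
\[
w=\frac{v^\circ}{\sigma+\sigma_0},\qquad r=v^\circ+\frac{\sigma\sigma_0}{\sigma+\sigma_0}\nabla_{\rm int}^*\nabla_{\rm int}v^\circ .
\]
We have $\|r\|_\infty\le2$, and for each batch we choose $\eta$ by Lemma \ref{lem:lock} with this $r$. On each pair, put $w=(-y,y)$ with $y=\phi/(1+2\sigma_0+\sigma_0/\sigma)$. At the pixel below $p_i$, for $0\le i\le6$, put $w=w(p_i)+\omega_i/\sigma_0$, where $\omega_i=\sgn F(p_i)-F(p_i)$. By \eqref{eq:F},
\[
\omega=(-0.9,\ -0.1,\ 0.145-\eta,\ 0.27+\eta,\ 0.47,\ -0.385,\ -0.5).
\]
At all other free pixels, put $w=2\chi/\sigma_0$.

Every external edge has $|\nabla_cw|\ge10$. In the second subproblem, it therefore has $\mP(q)_c=\sgn\nabla_cw$ whenever $\|u-w\|_\infty<4$. On internal edges, $\lambda^1=\sigma_0\nabla w$. Put $\tilde u=u+(\sigma_0/\sigma)w$ on the locks and pairs, and $\tilde u=u-w$ on the free pixels. Then $q=\sigma\nabla\tilde u$ on internal edges. Define
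\[
\xi(p)=\sum_{pp'\ \rm external}\sgn\big(w(p')-w(p)\big)\big(1-\sigma_0|w(p')-w(p)|\big)_+ .
\]
Comparing gradients shows that, for $\|u-w\|_\infty<4$ and up to a constant, $\Phi$ is a separable model function of $\tilde u$. Its data are $\xi$ on the free pixels and
\[
(1+\sigma_0/\sigma)w+\sigma_0\nabla_{\rm int}^*\nabla_{\rm int}w+\xi
\]
on the locks and pairs. By construction, $\xi=F$ on the locks and $\xi=0$ on the pairs. So these data are $F+r/\sigma$ and $(-\phi,\phi)$, as in Proposition \ref{prop:model}. At the seven pixels below a lock, $|\xi|\le3$. The one below $p_4$ has a larger value of $w$ than all its neighbors, so $|\xi|\ge1/2$ there. At all other free pixels, $\xi=0$. The model minimizer and all trial points considered below thus satisfy $\|u-w\|_\infty\le3$.

At $u=w$, each lock has type $\tA$ and $\|d\|=O(1/\sigma)$. Each pair has $2\sigma\tilde y>1$ and $\rho\le1$. A free pixel contributes $-(1-2\mu)\xi^2/2$ to $\mR(1)$. For large $\sigma$, we obtain
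\[
\mR(1)\le15-mS\big((1-2\mu)/8-O(1/\sigma)\big)<0 .
\]
The full step takes the locks to $u_\tA$, the pairs to $\phi-1$, and the free pixels to their minimizers. By Lemma \ref{lem:clock}(ii) with $i=0$ and Lemma \ref{lem:lock}(iii), the next step has size $1/2$. It leads to the standard start. For the following $\lfloor m\tau\sigma/96\rfloor$ steps, the gap is at least $\frac23mS\gamma-1\ge0.0015\,mS$. On the other hand,
\[
\Delta(w)\le mS\big(7\cdot\tfrac92+\gamma+O(1/\sigma)\big)+1\le32\,mS .
\]
Since $0.0015/32>10^{-5}$, the theorem follows.
\end{proof}

\subsection{Images of Fixed Size}

The images attaining $\sigma^2$ grow with $\sigma$. The next bound shows that on a fixed grid with bounded initial gap, the linear lower bound in Theorem \ref{thm:main} is sharp up to logarithms.

\begin{proposition}\label{prop:fixed}
On a grid with $n$ cells, for either total variation and $\Delta_0=\Delta(u^0)>0$, SSNPT satisfies
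\[
T_{1/2}\le\Big(3+\log_2\big(1+5\sigma\sqrt{\Delta_0}\big)\Big)^n\Big(1+\frac{2L\log(1+L)}{\mu(1-\mu)}\Big).
\]
\end{proposition}
\begin{proof}
Put two points in the same class if, for every cell, their values $|q_c|$ lie in the same one of the intervals $[0,1),[1,2),[2,4),\dots$. The iterates stay within $\sqrt{2\Delta_0}$ of the minimizer, and $\|\nabla_c\|\le\sqrt3$. So each $|q_c|$ varies by at most $5\sigma\sqrt{\Delta_0}$, and the first factor bounds the number of classes visited.

Let $u$ and $u'$ be in the same class. For every cell,
\[
\psi(q_c')-\psi(q_c)-\langle\mP(q)_c,q_c'-q_c\rangle\ge\tfrac14\langle W(q_c)(q_c'-q_c),q_c'-q_c\rangle .
\]
This is clear if $|q_c|<1$. Otherwise, let $\vartheta$ be the angle between $q_c$ and $q_c'$. The two sides are $|q_c'|(1-\cos\vartheta)$ and $|q_c'|^2\sin^2\vartheta/(4|q_c|)$, and we use $|q_c'|\le2|q_c|$. Summing over the cells, we get
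\[
\Phi(u')\ge\Phi(u)+\langle g,u'-u\rangle+\tfrac14\langle V(u'-u),u'-u\rangle\ge\Phi(u)-\delta^2 .
\]
Let $l_1<\dots<l_p<T_{1/2}$ be the visits to one class, and put $G_i=\Phi(u^{l_i})-\Phi(u^{l_p})+\Delta_0/L$. By the last inequality and Proposition \ref{prop:upper}, $G_i\le2\delta^2$ at $u^{l_i}$. Hence
\[
G_{i+1}\le\Big(1-\frac{\mu(1-\mu)}{2L}\Big)G_i .
\]
Since $G_1\le(1+L)G_p$, the second factor bounds $p$.
\end{proof}

\section{Comparison with the Primal-Dual Semismooth Newton Method}\label{sec:pd}

\begin{theorem}\label{thm:pd}
Apply SSNPD to the examples constructed for Theorem \ref{thm:main}, with $\sigma$ sufficiently large, starting from $u^0$ and $h^0=\mP(\sigma\nabla u^0)$. Let $l=3+\lceil\log_2\log_2\sigma\rceil$. In the anisotropic case, $u^l$ is the minimizer of $\Phi$. In the isotropic case, the distance from $u^l$ to the minimizer is below any preassigned positive tolerance if the contrast $J$ is chosen sufficiently large.
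\end{theorem}
\begin{proof}
We first consider $\Psi$. On a scalar cell with $|q|\ge1$, formula \eqref{eq:pd} reads
\begin{equation}\label{eq:scalar}
\hat h=h+(1-h\sgn q)\,q^+/|q| .
\end{equation}
Suppose that every cell with $|q|\ge1$ is scalar and has $h=\sgn q$. Then SSNPD takes the full primal Newton step. This applies to the first step.

A lock is thus at $u_\tA$ after one step, with $h=(1,1,1)$ on the switches after the projection. By \eqref{eq:table} and \eqref{eq:scalar}, the second step solves \eqref{eq:kirch} with
\[
\Lambda_1=e_1,\qquad\Lambda_2=1,\qquad\Lambda_3=1+\big(\tfrac43+O(1/\sigma)\big)e_3 .
\]
The corresponding weighted graph is connected, so \eqref{eq:cur} and \eqref{eq:loops} apply with $x=E$. Up to $O(1/\sigma)$, they give $e_3=-0.323$, $z\in(0.56,0.57)$, $e_1=1.115$ and $e_2>2.4$. The new point has type $\tZ$, with $h=1$ on the first two switches. The third step leads to the minimizer $u_\tZ$, where the lock remains.

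A pair has $y=\phi-1$ and $h=1$ after one step. Suppose that $y<0$, $h=\phi+|y|\le1$ and $2\sigma|y|\ge1$. Then \eqref{eq:scalar} and $y^++\hat h=\phi$ give
\[
y^+=-\frac{|y|^2}{1+\phi+2|y|},\qquad\hat h=\phi+|y^+|\le h .
\]
Hence $|y|\le3^{-2^{i-2}}$ after $i\ge2$ steps, until $2\sigma|y|<1$ holds. This happens after at most $2+\lceil\log_2\log_2\sigma\rceil$ steps. The next step gives the minimizer $\phi/(1+2\sigma)$, where the pair remains.

In the anisotropic case, the external edges keep $h=\nu$, so the run for $\Phi$ is the run for $\Psi$. In the isotropic case, write \eqref{eq:pd} on an external cell as
\[
\hat h_c=\frac{q_c}{|q_c|}+\frac1{|q_c|}\Big(I-\frac{h_cq_c^T}{|q_c|}\Big)(q_c^+-q_c).
\]
As $J\to\infty$, the first term tends to $\nu_c$ and the coefficient of $q_c^+-q_c$ tends to zero. The reduced systems are uniformly invertible, so the iterates converge step by step to those for $\Psi$. The only possible exception is a pair that meets $2\sigma|y|=1$ exactly. Along a subsequence it then takes a fixed branch of \eqref{eq:pd}, and the branch $|q|<1$ only brings it to the minimizer sooner. Thus $u^l-J\chi$ converges to the minimizer of $\Psi$ in every case, as does the translated minimizer of $\Phi$.
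\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

For TV denoising, the semismooth Newton method with Armijo step halving has worst-case complexity $\Theta(\sigma^2)$ at fixed relative accuracy. The uniform regularity of its Newton derivatives therefore yields no better guarantee that is independent of the image size. On the examples of Theorem \ref{thm:main}, the gradient method needs $O(\sigma)$ steps to halve the gap, and the primal-dual method needs $O(\log\log\sigma)$.

These are worst-case results, and they do not describe the running times on natural images. Theorem \ref{thm:pd} concerns only our examples and is not a general bound for SSNPD. The reset of the clock uses the step size $1/2$, so other backtracking factors and exact line search are not covered. We also do not match the factor $\log(1/\varepsilon)$ in Proposition \ref{prop:upper}. Finally, Theorem \ref{thm:alm} uses one large increase of the penalty. It says nothing about warm starts with a bounded ratio $\sigma_{k+1}/\sigma_k$, such as the ratio $4$ reported in \cite{Sun}.

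\begin{thebibliography}{99}
\bibitem{AS} Y. Arjevani and O. Shamir, Oracle complexity of second-order methods for finite-sum problems, arXiv:1611.04982.
\bibitem{AO} A. Asl and M. L. Overton, Analysis of the gradient method with an Armijo--Wolfe line search on a class of nonsmooth convex functions, arXiv:1711.08517.
\bibitem{BG} I. Ben Gharbia and J. Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, Math. Program. 134 (2012).
\bibitem{BV} S. Boyd and L. Vandenberghe, Convex Optimization, Cambridge University Press, 2004.
\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180.
\bibitem{CGM} T. F. Chan, G. H. Golub and P. Mulet, A nonlinear primal-dual method for total variation-based image restoration, SIAM J. Sci. Comput. 20 (1999).
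\bibitem{HS} M. Hinterm\"uller and G. Stadler, An infeasible primal-dual algorithm for total bounded variation-based inf-convolution-type image restoration, SIAM J. Sci. Comput. 28 (2006).
\bibitem{JT} F. Jarre and Ph. L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Program. 158 (2016).
\bibitem{KSJ} S. P. Karimireddy, S. U. Stich and M. Jaggi, Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413.
\bibitem{LST} X. Li, D. Sun and K.-C. Toh, A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems, SIAM J. Optim. 28 (2018).
\bibitem{Mas} W. F. Mascarenhas, On the divergence of line search methods, Comput. Appl. Math. 26 (2007).
\bibitem{Roc} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res. 1 (1976).
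\bibitem{ROF} L. I. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D 60 (1992).
\bibitem{SS} B. Shea and M. Schmidt, Greedy Newton: Newton's method with exact line search, arXiv:2401.06809.
\bibitem{Sun} H. Sun, An investigation on semismooth Newton based augmented Lagrangian method for image restoration, arXiv:1911.10968.
\bibitem{ZST} X.-Y. Zhao, D. Sun and K.-C. Toh, A Newton-CG augmented Lagrangian method for semidefinite programming, SIAM J. Optim. 20 (2010).
\end{thebibliography}

\end{document}
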